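\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cUvp}{\mathcal{U}^{\mathcal{V\!P}}}
\newcommand{\cUhp}{\mathcal{U}^{\mathcal{H\!P}}}
\newcommand{\cUsp}{\mathcal{U}^{\mathcal{S\!P}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\Inc}{\textsc{Inc}}
\newcommand{\TSt}{\textsc{TSt}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{The value of perfect information and the approximability of robust two-stage combinatorial optimization problems}
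\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies robust two-stage combinatorial problems with nonnegative costs, whose second-stage costs lie in a convex uncertainty set. The information gap of such a problem is the largest ratio between its optimal value and the value attainable when the scenario is known in advance. It is shown that, for every problem closed under direct sums, estimating the optimal value within any constant below the information gap is NP-hard. This holds for polytopes given by vertices and for polytopes given by inequalities. If the deterministic problem is polynomially solvable, then linear programming achieves the gap, which is therefore the exact threshold for estimating the value. Growing gaps also turn into hardness, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The change of scale is almost polynomial for polytopes given by inequalities, and polynomial for polytopes given by a separation algorithm. Solutions attaining the threshold are computed for direct sums of explicitly listed sets, for totally unimodular covering problems, where the threshold is~2, and for the min-max versions of polynomially solvable problems, where it is the largest size of a minimal cut.
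\end{abstract}

\section{Introduction}

A combinatorial optimization problem asks for a cheapest feasible subset of a finite set of elements, such as a path, a matching or a cover. When the costs are only known to lie in an uncertainty set $\cU$, the robust approach looks for a solution that is cheapest in the worst case~\cite{KY97}. In its two-stage form, some elements are bought now at known costs. A scenario $c\in\cU$ is then revealed, and the solution is completed at the costs $c$.

Goerigk, Kasperski and Zieli\'nski~\cite{GKZ19} investigated this model for convex sets $\cU$. They proved that it is NP-hard even when there is a single feasible solution. Their general approximation results, and their 2-approximation algorithms for selection problems, rest on one lower bound: the worst-case cost of a decision maker who learns the scenario before the first stage. The same bound drives the exact method of K\"ammerling and Kurtz~\cite{KK20} (see also~\cite{AD22}). It is not tight. In~\cite{GKZ19} it is shown to be off by a factor of $4/3$ for selection and by $\Omega(n)$ for shortest paths. The only inapproximability results given there concern shortest paths and are roughly logarithmic. This leaves a basic question: can any efficient method have a better guarantee than this bound?

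The approximability of robust problems has mostly been studied one problem at a time. For example, polylogarithmic upper and lower bounds are known for the min-max shortest path and representatives selection problems with listed scenarios~\cite{KZ09,KKZ15,LXZ24,CMM25}. The complexity of two-stage selection problems under budgeted uncertainty was recently settled in~\cite{GHW26}. General theorems exist for the exact complexity of robust versions of NP-complete problems~\cite{GJOW26}, but they do not address approximation ratios.

In this paper we answer the question for all problems that are closed under direct sums, which means that independent copies of an instance can be combined into one instance. Let $\gamma$ be the worst ratio between the robust optimum and the lower bound. Our main result, Theorem~\ref{thmmain}, states that under polyhedral uncertainty \emph{it is NP-hard to estimate the optimal value within any constant smaller than $\gamma$}. If the deterministic problem is polynomially solvable, then the lower bound is computable in polynomial time. So, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time relaxation has a better worst-case ratio. The theorem also covers a gap $\gamma(N)$ that grows with the input length $N$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, one cannot noticeably beat $\gamma(N^{1/(\log\log N)^{O(1)}})$ for polytopes given by inequalities, or $\gamma(N^{\Omega(1)})$ for polytopes given by a separation algorithm. Hence a single bad example for the lower bound is already a hardness proof.

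Results of this shape are known for constraint satisfaction problems, where integrality gaps are turned into hardness through Unique Games~\cite{R08,KMTV11}, and for submodular optimization~\cite{DV12}. We know of none for robust optimization. Our proof takes many copies of a bad example and builds one polytope of scenarios from a Boolean formula. If the formula is unsatisfiable, then the adversary can attack the copies independently, and each copy pays the robust optimum. If it is satisfiable, then a fractional solution can be spread over the copies so that no scenario exploits the arrangement.

The problem is formulated in Section~\ref{secform} and the main theorem is proved in Section~\ref{sechard}. That theorem concerns the optimal value. In Section~\ref{secappr} we reduce the task of finding a solution within the gap to a problem with a single budget constraint, and we solve this problem for direct sums of explicitly listed sets. Sections~\ref{seccov}, \ref{secnet} and~\ref{secminmax} apply the results to covering, network and min-max problems. Open questions are collected in the last section.

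\section{Problem formulation}
\label{secform}

Let $\cZ\subseteq\{0,1\}^n\times\{0,1\}^n$ be a nonempty set of feasible pairs $(x,y)$, where $x$ is chosen in the first stage and $y$ in the second. We assume that $(0,0)\notin\cZ$, since otherwise the optimal value is~0. Let $\cR(x)=\{y:(x,y)\in\cZ\}$ and $\cX'=\{x:\cR(x)\neq\emptyset\}$. An \emph{instance} $I=(\cZ,C,\cU)$ also contains first-stage costs $C\in\Rset^n_+$ and a nonempty compact convex set $\cU\subset\Rset^n_+$. With the notation of~\cite{GKZ19}, put
\begin{align*}
\Inc(x,c)&=\min_{y\in\cR(x)}c^Ty, & \Eval(x)&=C^Tx+\max_{c\in\cU}\Inc(x,c), & \OPT&=\min_{x\in\cX'}\Eval(x),\\
\TSt(c)&=\min_{(x,y)\in\cZ}(C^Tx+c^Ty), & \LB&=\max_{c\in\cU}\TSt(c).
\end{align*}
A deterministic problem $\cP$ with the set of feasible solutions $\cX\subseteq\{0,1\}^n$ gives rise to the following special cases.
\begin{enumerate}
\item The robust two-stage problem \textsc{RTSt}~$\cP$ of~\cite{GKZ19}, in which $\cZ=\{(x,y):x+y\in\cX\}$.
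\item The same problem with \emph{free disposal}, in which purchased elements may stay unused. Here $\cX$ is replaced with the family of all supersets of its members.
\item The problem \textsc{Min-Max}~$\cP$, in which $\cZ=\{(z,z):z\in\cX\}$. Here $C$ can be absorbed into $\cU$.
\end{enumerate}
In each case $\TSt(c)$ is computed by solving $\cP$ once, with the costs $\min\{C_i,c_i\}$ in the first two cases and $C_i+c_i$ in the third.

We consider three representations of a rational polytope in $\Rset^n_+$. The first two are those of~\cite{GKZ19}:
\[
\cUvp=\conv\{c_1,\dots,c_K\},\qquad \cUhp=\{\underline{c}+\delta: A\delta\le b,\ \delta\ge 0\}.
\]
The entries of $A$ may have either sign. In the third, $\cUsp$, the polytope is described by a string. It is defined by inequalities whose encoding length is polynomial in the length of the string, and a fixed polynomial-time algorithm, given the string, solves its separation problem. Our positive results hold for every such scheme. The negative ones hold for the scheme of Lemma~\ref{lemsp}.

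Write $f(y)=\max_{c\in\cU}c^Ty$. This function is positively homogeneous and nondecreasing.

\begin{obs}\label{obslb}
$\LB=\min\{C^Tx+f(y):(x,y)\in\conv\,\cZ\}$ and $\LB\le\OPT\le(2n+1)\LB$. For \textsc{RTSt}~$\cP$ we have $\conv\,\cZ=\{(x,y)\ge0:x+y\in\conv\,\cX\}$.
\end{obs}
\begin{proof}
The formula for $\LB$ is the minimax theorem, and $\LB\le\OPT$ is immediate. A minimizer $(x^*,y^*)$ is a convex combination of at most $2n+1$ pairs from $\cZ$. The pair $(x,y)$ of largest weight satisfies $(x,y)\le(2n+1)(x^*,y^*)$, so $\Eval(x)\le C^Tx+f(y)\le(2n+1)\LB$. In the last claim one inclusion is clear. For the other, draw $z\in\cX$ with mean $x+y$ and put each element $i$ of $z$ into the first stage with probability $x_i/(x_i+y_i)$.
\end{proof}

The \emph{direct sum} of sets $\cZ_1,\dots,\cZ_r$, called \emph{blocks}, consists of the pairs obtained by concatenating one pair from each block. We write $\cZ^r$ when all blocks equal $\cZ$. In a direct sum
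\begin{equation}\label{eqadd}
\Inc(x,c)=\sum_{v}\Inc(x_v,c_v),
\end{equation}
where $x_v$ and $c_v$ are the parts of $x$ and $c$ in block $v$.

Let $\cC$ be a class of sets $\cZ$, each given by an encoding of length at least $n$, for example by a graph. We call $\cC$ \emph{closed under direct sums} if $\cZ^r\in\cC$ for all $\cZ\in\cC$ and $r\ge1$, and an encoding of $\cZ^r$ can be computed in time polynomial in $r$ and the length of the encoding of $\cZ$. This holds in all three special cases for paths (series composition), cuts (parallel composition), spanning trees and arborescences (identification of one vertex), assignments, covering problems and representatives selection (disjoint union).

The \emph{information gap} $\gamma(\cZ)$ is the supremum of $\OPT/\LB$ over all $C$ and $\cU$ with $\LB>0$. Let $\gamma_\cC(\ell)$ be the supremum of $\gamma(\cZ)$ over the sets $\cZ\in\cC$ with an encoding of length at most $\ell$ (and 1 if there are none). Let $\gamma_\cC=\sup_\ell\gamma_\cC(\ell)\in[1,\infty]$. By Observation~\ref{obslb}, $\LB$ is the value of the continuous relaxation of the compact formulations in~\cite[Section~4]{GKZ19}, whenever these apply. The information gap is then their integrality gap.

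An algorithm \emph{estimates} $\OPT$ within $\rho$ if it returns a number $V$ such that $V\le\OPT\le\rho V$. The next fact is known~\cite{BK17,KK20}.

\begin{obs}\label{obscomp}
Under each of the three representations, if $\TSt(c)$ is polynomially solvable, then $\LB$ and a minimizer $(\bar x,\bar y)$ in Observation~\ref{obslb} can be computed in polynomial time. If $\Inc(x,c)$ is polynomially solvable, then so is $\Eval(x)$.
\end{obs}
\begin{proof}
We have $\LB=\max\{\mu: c\in\cU,\ \mu\le C^Tx+c^Ty \text{ for all }(x,y)\in\cZ\}$. To separate, test whether $c\in\cU$ and then solve $\TSt(c)$. The ellipsoid method~\cite{GLS88} solves this linear program and finds optimal dual multipliers, which give $(\bar x,\bar y)$. The argument for $\Eval(x)$ is the same, with $x$ fixed.
\end{proof}

\section{General hardness results}
\label{sechard}

We first put a bad example into a normal form. A \emph{gadget} $G$ consists of a set $\cZ$, a rational vector $C\ge0$, rational numbers $M,B>0$, a prime $k$, and pairs $(x^j,y^j)\in\cZ$, not necessarily distinct, indexed by the elements $j$ of the field $\Fset_k$. Let $(\bar x,\bar y)$ be the average of these $k$ pairs, and define
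\[
\cU_G=\{c\in[0,M]^n:c^T\bar y\le B\},\qquad \lo(G)=C^T\bar x+B,\qquad \hi(G)=\OPT(\cZ,C,\cU_G).
\]
Throughout this section $1/\epsilon$ is a positive integer.

\begin{lem}\label{lemgadget}
For every instance $I=(\cZ,C,\cU)$ with $\LB(I)=1$ there is a gadget $G$ on $\cZ$ such that $\lo(G)\le1+3\epsilon$, $\hi(G)\ge\OPT(I)$ and $k\le2(2n+1)/\epsilon$. Each number in $G$ has $O(\log(2n/\epsilon))$ bits.
\end{lem}
\begin{proof}
Put $M=2n+1$ and choose a prime $k\in[M/\epsilon,2M/\epsilon]$. Write a minimizer $(x^*,y^*)$ in Observation~\ref{obslb} as a convex combination of at most $M$ pairs, with weights $\lambda_l$. Take $\lfloor(k+M)\lambda_l\rfloor$ copies of the $l$th pair. This gives at least $k$ pairs, and we keep $k$ of them. Then $(\bar x,\bar y)\le(1+\epsilon)(x^*,y^*)$, so $C^T\bar x+f(\bar y)\le1+\epsilon$.

The gadget has the costs $C'$, where $C'_i$ is $\min\{C_i,M\}$ rounded up to a multiple of $\epsilon/n$. Its budget $B$ is $f(\bar y)$ rounded up to a positive multiple of $\epsilon$. Hence $\lo(G)\le1+3\epsilon$.

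Let $x\in\cX'$, let $c\in\cU$ be a worst scenario for $x$, and put $c'_i=\min\{c_i,M\}$. Then $c'\in\cU_G$. For every $y\in\cR(x)$,
\[
C'^Tx+c'^Ty\ge\min\{M,\ C^Tx+c^Ty\}\ge\min\{M,\OPT(I)\}=\OPT(I),
\]
where the last step uses Observation~\ref{obslb}. So $\hi(G)\ge\OPT(I)$.
\end{proof}

Given $G$ and $\epsilon$, we say that an instance $I^*$ on a direct sum of copies of $\cZ$, together with a positive integer $r$, \emph{encodes} a Boolean formula $\varphi$ if
\begin{itemize}
\item[(Y)] $\OPT(I^*)\le(1+4\epsilon)\,r\,\lo(G)$ when $\varphi$ is satisfiable, and
\item[(N)] $\OPT(I^*)\ge(1-\epsilon)\,r\,\hi(G)$ when $\varphi$ is unsatisfiable.
\end{itemize}
We denote the length of $\varphi$ by $s$ and construct such an instance for each representation.

The first two constructions share a frame. Let $T$ be a finite set, and let a finite set of \emph{labels} $\Lambda_t$ be given for each $t\in T$. Identify each $\Lambda_t$ with a subset of $\Fset_k^m$, where $m\geq 1$ is as small as possible. Let $\cH$ be the family of the $k^{m+1}$ affine maps $h:\Fset_k^m\to\Fset_k$. For a uniformly random $h\in\cH$, the values $h(a)$, $a\in\Fset_k^m$, are uniform and pairwise independent.

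Take one copy of $\cZ$, with the first-stage costs $C$, for each $(t,h)\in T\times\cH$. There are $r=|T||\cH|$ blocks. For a second-stage cost vector $c=(c_{t,h})$ and a label $a\in\Lambda_t$ define
\[
g_t(a)=\frac1{|\cH|}\sum_{h\in\cH}c_{t,h}^T\,y^{h(a)},
\]
which is a linear function of $c$. A choice of labels $a^t\in\Lambda_t$, $t\in T$, determines a feasible pair, which uses $(x^{h(a^t)},y^{h(a^t)})$ in block $(t,h)$. It uses each $j\in\Fset_k$ in exactly $r/k$ blocks, so its cost under $c$ is
\begin{equation}\label{eqcost}
r\Big(C^T\bar x+\frac1{|T|}\sum_{t\in T}g_t(a^t)\Big).
\end{equation}
The next lemma shows that the adversary can make only a few labels expensive. Its proof is the second moment argument of the leftover hash lemma~\cite{ILL89}.

\begin{lem}\label{lemhash}
Let $c\in\cU_G^r$ and $t\in T$. Then $g_t(a)\le kB$ for all $a\in\Lambda_t$, and the set
$S_t=\{a\in\Lambda_t:g_t(a)>(1+\epsilon)B\}$
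has at most $L=(k/\epsilon)^2$ elements.
\end{lem}
\begin{proof}
We have $\sum_jc_{t,h}^Ty^j=k\,c_{t,h}^T\bar y\le kB$, and all the terms are nonnegative. This proves the first claim. Assume that $S_t\ne\emptyset$ and let $p_h(j)$ be the fraction of the labels $a\in S_t$ with $h(a)=j$. By pairwise independence, $\mathbb{E}_h\sum_j(p_h(j)-1/k)^2\le1/|S_t|$. Hence $\mathbb{E}_h\max_jp_h(j)\le1/k+|S_t|^{-1/2}$, and
\[
(1+\epsilon)B<\frac1{|S_t|}\sum_{a\in S_t}g_t(a)=\mathbb{E}_h\sum_jp_h(j)\,c_{t,h}^Ty^j\le kB\Big(\frac1k+|S_t|^{-1/2}\Big).
\]
So $|S_t|<(k/\epsilon)^2$.
\end{proof}

The first construction simply forbids every scenario that is expensive for some satisfying assignment. The point is that the resulting polytope can be separated. List decoding was used for a similar purpose by Dobzinski and Vondr\'ak~\cite{DV12}.

\begin{lem}\label{lemsp}
An instance with uncertainty set $\cUsp$ that encodes $\varphi$ can be constructed in time polynomial in $s$, $1/\epsilon$ and the length of $G$.
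\end{lem}
\begin{proof}
Choose a prime $p$ between $4s(k/\epsilon)^4$ and $8s(k/\epsilon)^4$. Use the frame with $T=\Fset_p$ and $\Lambda_t=\Fset_p$. To a truth assignment $\psi\in\{0,1\}^{s'}$ of the $s'\le s$ variables of $\varphi$ associate the polynomial $P_\psi(t)=\sum_i\psi_it^{i-1}$ over $\Fset_p$. Let $\cU^*$ consist of all $c\in\cU_G^r$ such that
\begin{equation}\label{eqsp}
\frac1p\sum_{t\in\Fset_p}g_t(P_\psi(t))\le(1+2\epsilon)B\qquad\text{for every $\psi$ that satisfies $\varphi$.}
\end{equation}
This polytope contains $0$ and is described by the string $(\varphi,G,\epsilon)$. If $\psi$ satisfies $\varphi$, then the labels $a^t=P_\psi(t)$ give (Y), by~(\ref{eqcost}). If $\varphi$ is unsatisfiable, then $\cU^*=\cU_G^r$, and~(\ref{eqadd}) gives $\OPT=r\,\hi(G)$.

It remains to separate a given point $c$. We first test whether $c\in\cU_G^r$. If so, we compute the sets $S_t$. Suppose that $\psi$ violates the inequality in~(\ref{eqsp}). By Lemma~\ref{lemhash}, $P_\psi(t)\in S_t$ for more than $\epsilon p/k$ values of $t$. There are at most $Lp$ points $(t,a)$ with $a\in S_t$, and $\epsilon p/k\ge2\sqrt{sLp}$ by the choice of $p$.

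Given $n'$ points of $\Fset_p^2$, the algorithm of Guruswami and Sudan~\cite{GS99} lists all polynomials of degree less than $s$ that pass through more than $\sqrt{sn'}$ of them, in time polynomial in $n'$, $s$ and $p$. So $P_\psi$ is on the list for our points. For each listed polynomial we check whether its coefficients form a satisfying assignment and whether its inequality is violated.
\end{proof}

To get an explicit system of inequalities, we replace~(\ref{eqsp}) with local conditions. A \emph{constraint system} has a set $T$ of constraints. Constraint $t$ involves a set $I_t$ of variables and comes with the list $\Lambda_t$ of the assignments to $I_t$ that satisfy it.

\begin{thm}[{Dinur, Harsha and Kindler \cite[Theorem~5.1]{DHK15}}]\label{thmdhk}
There are a constant $\kappa_0$ and a polynomial-time algorithm that maps a formula $\varphi$ of sufficiently large length $s$ to a constraint system with $|I_t|\le q=O(\log\log s)$ for all $t$, with the following property. If $\varphi$ is satisfiable, then some assignment satisfies all constraints. Otherwise every assignment satisfies at most a fraction $\eta=s^{-1/(\log\log s)^{\kappa_0}}$ of them.
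\end{thm}

The constraints correspond to the random strings of the verifier in~\cite{DHK15}. The lists $\Lambda_t$ have polynomial length, because in an accepting view one answer, of $O(\log s)$ bits, determines all the others.

\begin{lem}\label{lemhp}
Let $s$ be sufficiently large and let $k/\epsilon\le s^{1/(\log\log s)^{\kappa_0+2}}$. An instance with uncertainty set $\cUhp$ that encodes $\varphi$ can be constructed in time polynomial in $s$ and the length of $G$.
\end{lem}
\begin{proof}
Use the frame with the sets $T$ and $\Lambda_t$ from Theorem~\ref{thmdhk}. Let $\deg(i)$ be the number of constraints that involve variable $i$, so that $\sum_i\deg(i)\le q|T|$. Put $\theta=\epsilon/(kq)$. The logarithm of $(k/\epsilon)(L/\theta)^q$ is $O(q\log(kq/\epsilon))=O(\log s/(\log\log s)^{\kappa_0+1})$. Hence, for large $s$,
\begin{equation}\label{eqeta}
\eta\,(L/\theta)^q\le\epsilon/k.
\end{equation}

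We introduce auxiliary variables $u_t\in[0,1]$ and $w_{t,i,b}\in[0,1]$, where $t\in T$, $i\in I_t$, and $b$ ranges over the values that variable $i$ takes in any of the lists. Let $\mathcal{W}$ be the set of all $(c,u,w)$ such that $c\in\cU_G^r$ and
\begin{align}
g_t(a)&\le(1+\epsilon)B+kB\Big(u_t+\sum_{i\in I_t}w_{t,i,a_i}\Big)&&\text{for all } t\in T,\ a\in\Lambda_t,\label{eqa}\\
\sum_{t:\,i\in I_t}w_{t,i,b}&\le\theta\deg(i)&&\text{for all } i,\ b,\label{eqb}\\
\sum_{t\in T}u_t&\le\frac{\epsilon}{k}|T|.\label{eqc}
\end{align}
This system has polynomial size, and $0\in\mathcal{W}$.

Suppose that $\varphi$ is satisfiable. Let $\psi$ satisfy all constraints, and let $a^t$ be its restriction to $I_t$. Add the inequalities~(\ref{eqa}) for the labels $a^t$. Then apply~(\ref{eqb}) with $b=\psi_i$, and apply~(\ref{eqc}). For every point of $\mathcal{W}$ we get
\begin{equation}\label{eqyes}
\frac1{|T|}\sum_{t\in T}g_t(a^t)\le(1+\epsilon)B+kB\Big(\frac\epsilon k+\theta q\Big)=(1+3\epsilon)B.
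\end{equation}

Suppose now that $\varphi$ is unsatisfiable. We claim that \emph{every} $c\in\cU_G^r$ extends to a point of $\mathcal{W}$. Fix $c$ and the sets $S_t$ of Lemma~\ref{lemhash}. Say that constraint $t$ \emph{proposes} the value $b$ for $i\in I_t$ if $a_i=b$ for some $a\in S_t$. Call $b$ \emph{heavy} for $i$ if more than $\theta\deg(i)$ constraints propose it. A constraint proposes at most $L$ values for $i$, so $i$ has at most $L/\theta$ heavy values. Define $w$ and $u$ as follows.
\begin{itemize}
\item Put $w_{t,i,b}=1$ if $t$ proposes $b$ for $i$ and $b$ is not heavy for $i$. Otherwise put $w_{t,i,b}=0$.
\item Put $u_t=1$ if there is a label $a\in S_t$ such that $a_i$ is heavy for every $i\in I_t$. Otherwise put $u_t=0$.
\end{itemize}
Inequalities~(\ref{eqb}) hold by the definition of heavy values. Inequality~(\ref{eqa}) is clear for $a\notin S_t$. For $a\in S_t$, at least one of $u_t$ and the variables $w_{t,i,a_i}$ equals~1, and $g_t(a)\le kB$.

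To verify~(\ref{eqc}), we use a standard decoding argument (see, e.g.,~\cite{DS04}). Give each variable, independently, a uniformly random heavy value, or any value if it has no heavy one. A constraint with $u_t=1$ is satisfied with probability at least $(\theta/L)^q$. By Theorem~\ref{thmdhk}, $(\theta/L)^q\sum_tu_t\le\eta|T|$. Now~(\ref{eqeta}) gives~(\ref{eqc}), and the claim follows.

Finally, we turn the auxiliary variables into costs of additional elements, as in~\cite[Section~3]{GKZ19}. Let $\nu$ be their number. For each of them add one more copy of $\cZ$, with zero first-stage costs. The second-stage cost of the first element of this copy is the auxiliary variable multiplied by $\epsilon B/\nu$. The other second-stage costs in the copy are zero. In this way $\mathcal{W}$ becomes an uncertainty set of the form $\cUhp$, with $\underline c=0$.

The new blocks add between $0$ and $\epsilon B$ to the cost of any pair. So (Y) follows from~(\ref{eqcost}) and~(\ref{eqyes}). If $\varphi$ is unsatisfiable, then the claim allows the adversary to choose a worst scenario separately in each of the $r$ original blocks. By~(\ref{eqadd}), $\OPT\ge r\,\hi(G)$.
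\end{proof}

For polytopes given by vertices we use the following result.

\begin{thm}[{Guruswami and Lee \cite[Theorem~1.1]{GL18}}]\label{thmgl}
For all integers $k,Q\ge2$ and every $\beta>0$, it is NP-hard to distinguish the following two cases for a $Qk$-uniform hypergraph.
\begin{enumerate}
\item The vertices can be colored with $k$ colors so that each color occurs at least $Q-1$ times in every hyperedge.
\item Every set containing at least a fraction $\beta$ of the vertices contains a hyperedge.
\end{enumerate}
\end{thm}

\begin{lem}\label{lemvp}
For fixed $G$ and $\epsilon$, an instance with uncertainty set $\cUvp$ that encodes $\varphi$ can be constructed in polynomial time.
\end{lem}
\begin{proof}
Map $\varphi$ to a hypergraph by Theorem~\ref{thmgl}, with $Q=k/\epsilon$ and $\beta=\epsilon2^{-n}$. Let $r$ be the number of its vertices. Take one copy of $\cZ$, with the first-stage costs $C$, for each vertex. For a hyperedge $e$ and $c\in\cU_G$, let $c^e$ be the scenario equal to $\frac{r}{Qk}c$ in the blocks of $e$ and to $0$ elsewhere. The uncertainty set is the convex hull of the scenarios $c^e$, where $e$ is a hyperedge and $c$ is one of the constantly many vertices of $\cU_G$. By linearity it contains $c^e$ for every $c\in\cU_G$.

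In the first case of Theorem~\ref{thmgl}, use $(x^j,y^j)$ in the blocks of color $j\in\Fset_k$. Averaged over the $k$ cyclic shifts of the colors, the first-stage cost is $rC^T\bar x$. So we may assume that it is at most this value. A color occurs at most $Q+k-1\le(1+\epsilon)Q$ times in a hyperedge. Hence the second-stage cost under $c^e$ is at most $\frac{r}{Qk}(1+\epsilon)Q\sum_jc^Ty^j\le(1+\epsilon)rB$. This gives (Y).

In the second case consider any first-stage solution. Call $x\in\cX'$ \emph{frequent} if it is used in at least $\beta r$ blocks. Fewer than $\epsilon r$ blocks use a vector that is not frequent. Let $x^\circ$ be a frequent vector minimizing $C^Tx^\circ$. The first-stage cost is at least $(1-\epsilon)rC^Tx^\circ$. There is a hyperedge $e$ all of whose blocks use $x^\circ$. If $c\in\cU_G$ is a worst scenario for $x^\circ$, then the second-stage cost under $c^e$ is $r\,\Inc(x^\circ,c)$. The total is at least $(1-\epsilon)\,r\,\hi(G)$, which is (N).
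\end{proof}

We can now prove the main result. Below, $N$ is the input length and $\kappa=\kappa_0+4$.

\begin{thm}\label{thmmain}
Let $\cC$ be a class closed under direct sums.
\begin{enumerate}
\item[(a)] For every constant $\rho$ with $1\le\rho<\gamma_\cC$, estimating $\OPT$ within $\rho$ is NP-hard under each of $\cUvp$, $\cUhp$ and $\cUsp$.
\item[(b)] There is $\alpha>0$ such that the following holds for every $\epsilon'\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm estimates $\OPT$ within
\[
(1-\epsilon')\,\gamma_\cC\big(N^{1/(\log\log N)^{\kappa}}\big)\ \text{ under }\cUhp,\qquad\text{or within}\qquad(1-\epsilon')\,\gamma_\cC(N^{\alpha})\ \text{ under }\cUsp.
\]
\item[(c)] If $\TSt(c)$ is polynomially solvable on $\cC$, then $\OPT$ can be estimated in polynomial time within $\gamma_\cC(N)\le\gamma_\cC$, under each of the three representations.
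\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix an instance $I$ on a set from $\cC$ with $\OPT(I)>\rho\,\LB(I)>0$, and scale it so that $\LB(I)=1$. Choose $\epsilon$ such that $(1-\epsilon)\OPT(I)>\rho(1+4\epsilon)(1+3\epsilon)$. Lemma~\ref{lemgadget} gives a gadget that does not depend on $\varphi$. So Lemmas~\ref{lemsp}--\ref{lemvp} apply to all sufficiently long formulas. By (Y) and (N), an estimate of $\OPT(I^*)$ within $\rho$ exceeds $(1+4\epsilon)(1+3\epsilon)r$ if and only if $\varphi$ is unsatisfiable.

(b) Choose $\epsilon$ such that $(1-\epsilon)^2>(1-\epsilon')(1+4\epsilon)(1+3\epsilon)$. For formulas of length $s$ put $\ell_s=s^{1/(\log\log s)^{\kappa_0+3}}$ in the case of $\cUhp$, and $\ell_s=s$ in the case of $\cUsp$. By Observation~\ref{obslb}, $\gamma_\cC(\ell_s)$ is finite. For large $s$, take an instance $I$ with $\LB(I)=1$ and $\OPT(I)\ge(1-\epsilon)\gamma_\cC(\ell_s)$, whose set $\cZ$ has an encoding of length at most $\ell_s$. The gadget of Lemma~\ref{lemgadget} has length polynomial in $s$, and we use it as advice. Since $k=O(\ell_s)$, the assumption of Lemma~\ref{lemhp} holds for large $s$ in the case of $\cUhp$.

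Lemma~\ref{lemhp} or Lemma~\ref{lemsp} yields an instance of length $N\le s^{a}$ for large $s$, where $a$ depends only on $\cC$. As in (a), an estimate within $(1-\epsilon')\gamma_\cC(\ell_s)$ decides $\varphi$. For large $s$ we have $N^{1/(\log\log N)^{\kappa}}\le\ell_s$ in the first case, and $N^{1/a}\le\ell_s$ in the second. Since $\gamma_\cC(\cdot)$ is nondecreasing, the claim holds with $\alpha=1/a$.

(c) Return $\LB$, which is computable by Observation~\ref{obscomp}.
\end{proof}

The reductions create a gap in the value of $\OPT$. They therefore also rule out algorithms that return only a first-stage solution, provided that this solution can be evaluated. By~(\ref{eqadd}) and Observation~\ref{obscomp}, it can be evaluated if $\Inc$ is polynomially solvable on the gadgets. This is always so in (a), where the gadget is fixed. In (b) the advice serves only to supply the gadgets. If they can be constructed in polynomial time, then $\mathrm{P}\ne\mathrm{NP}$ suffices.

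Part (b) has no counterpart for $\cUvp$. The min-max representatives selection problem with $K$ listed scenarios is approximable within $O(\log K/\log\log K)$~\cite{KKZ15}, while its information gap grows polynomially (see Theorem~\ref{thmminmax}).

As a first application, the example with the gap $4/3$ in~\cite[Section~6]{GKZ19} has $\cX=\{(1,1)\}$. Its direct sums are instances of the selection, representatives selection, spanning tree and shortest path problems. So the \textsc{RTSt} version of each of them is NP-hard to approximate within any constant below $4/3$, under $\cUvp$ and $\cUhp$.

\section{Computing approximate solutions}
\label{secappr}

We now ask for a first-stage solution whose cost is within the information gap. We show that the whole uncertainty set can be replaced with one budget constraint. Let $(\bar x,\bar y)$ be a minimizer in Observation~\ref{obslb}, put $B=f(\bar y)$, and consider the problem
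\begin{equation}\label{eqsb}
\min\{C^Tx+\lambda B:\ x\in\cX',\ y\in\conv\,\cR(x),\ y\le\lambda\bar y,\ \lambda\ge0\}.
\end{equation}

\begin{thm}\label{thmsb}
Every feasible solution of~(\ref{eqsb}) satisfies $\Eval(x)\le C^Tx+\lambda B$. The optimal value of~(\ref{eqsb}) is at most $\gamma(\cZ)\cdot\LB$.
\end{thm}
\begin{proof}
For $c\in\cU$ we have $\Inc(x,c)\le c^Ty\le\lambda c^T\bar y\le\lambda B$, which proves the first claim.

For a positive integer $M$ let $\cU_M=\{c\in[0,M]^n:c^T\bar y\le B\}$. The lower bound of the instance $(\cZ,C,\cU_M)$ is at most $C^T\bar x+B=\LB$. So its optimal value is at most $\gamma(\cZ)\LB$. As $\cX'$ is finite, one vector $x$ is optimal for infinitely many $M$. For each such $M$ the minimax theorem gives $y^M\in\conv\,\cR(x)$ with $C^Tx+c^Ty^M\le\gamma(\cZ)\LB$ for all $c\in\cU_M$. A limit point $y\in\conv\,\cR(x)$ of these vectors satisfies
\[
C^Tx+c^Ty\le\gamma(\cZ)\LB\qquad\text{for all $c\ge0$ with $c^T\bar y\le B$.}
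\]
Take for $c$ multiples of the unit vectors. We get $y_i=0$ when $\bar y_i=0$, and $C^Tx+By_i/\bar y_i\le\gamma(\cZ)\LB$ when $\bar y_i>0$. It remains to let $\lambda$ be the largest of these ratios $y_i/\bar y_i$, or $0$ if there are none.
\end{proof}

\begin{cor}\label{corblocks}
Let $\cC$ be closed under direct sums, and let every $\cZ\in\cC$ be given as a direct sum of blocks whose pairs are listed explicitly. Under each of the three representations, a solution with $\Eval(x)\le\gamma_\cC\cdot\OPT$ can be computed in polynomial time. Achieving any smaller constant ratio is NP-hard.
\end{cor}
\begin{proof}
$\TSt(c)$ is solved block by block, so $(\bar x,\bar y)$ can be computed. For each block $v$ and each of its first-stage vectors $x_v$, a linear program gives the least $\lambda(x_v)\in[0,\infty]$ such that $y\le\lambda(x_v)\bar y_v$ for some $y\in\conv\,\cR(x_v)$. Problem~(\ref{eqsb}) is then to minimize $\sum_vC_v^Tx_v+B\max_v\lambda(x_v)$ over the choices for which all $\lambda(x_v)$ are finite. We try each computed finite value as the maximum and take a cheapest admissible $x_v$ in every block. Now apply Theorems~\ref{thmsb} and~\ref{thmmain}(a).
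\end{proof}

The two-stage representatives selection problem is of this form: a group of $m$ items is a block with $2m$ pairs. So the best possible ratio for it equals the integrality gap of the formulation in~\cite[Section~7]{GKZ19}, and the above algorithm attains it.

\section{Robust two-stage covering problem}
\label{seccov}

In this section $\cX=\{z\in\{0,1\}^n:Hz\ge\mathbf{1}\}$, where $H$ is a totally unimodular 0-1 matrix without zero rows. Vertex cover and edge cover in bipartite graphs and interval covering are examples. The class of all such problems is closed under direct sums. Rounding at $1/2$, as in~\cite{SS06} and~\cite[Section~7]{GKZ19}, turns out to be optimal for it.

\begin{thm}\label{thmcov}
Under each of the three representations, the \textsc{RTSt} covering problem with a totally unimodular matrix has a polynomial 2-approximation algorithm. It is NP-hard to approximate within any constant smaller than~2.
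\end{thm}
\begin{proof}
Let $(\bar x,\bar y)$ be a minimizer in Observation~\ref{obslb}. Since $H(\bar x+\bar y)\ge\mathbf 1$, every row is covered to an extent of at least $1/2$ by $\bar x$ or by $\bar y$. By total unimodularity we can compute a binary $x$ that covers all rows $j$ with $(H\bar x)_j\ge1/2$ and satisfies $C^Tx\le2C^T\bar x$. The rows not covered by $x$ contain no column of $x$, and they are covered fractionally by $2\bar y$. So for every $c\in\cU$ there is $y\in\cR(x)$ with $c^Ty\le2c^T\bar y$. Hence $\Eval(x)\le2\,\LB$.

By Theorem~\ref{thmmain}(a), it remains to show that the information gap is at least~2. Fix $m\ge4$. Take $m^2$ columns, called \emph{points}, arranged on a line. Take one row for every interval $J$ of between 1 and $m-1$ consecutive points. This row is covered by the points of $J$ and by one private column. The matrix is an interval matrix with an identity matrix appended, so it is totally unimodular.

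The first-stage cost is $1/m$ for a point and 4 for a private column. In scenario $c^J$ every point costs 4, the private column of $J$ costs $m/(m-|J|)$, and the other private columns cost~0. Let $\cU$ be the convex hull of these scenarios. Let $\bar x$ be $1/m$ on the points, let $\bar y$ be $1-|J|/m$ on the private column of $J$, and let all the other entries be~0. By Observation~\ref{obslb}, $\LB\le C^T\bar x+f(\bar y)=2$.

Consider a first-stage solution $x$ with $\Eval(x)<4$. It contains no private column. Let $l$ be the length of a longest interval of points that avoids $x$. If $l=0$, then $C^Tx=m\ge4$. If $l\ge m-1$, then some scenario forces a second-stage cost of at least $\min\{4,m\}=4$. So $1\le l\le m-2$. Then $x$ contains at least $m^2/(l+1)-1$ points, and the scenario of a longest interval gives
\[
\Eval(x)\ge\frac m{l+1}-\frac1m+\frac m{m-l}\ge\frac{4m}{m+1}-\frac1m.
\]
Thus $\OPT\ge 4m/(m+1)-1/m$, which tends to~4 as $m$ grows.
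\end{proof}

\section{Robust two-stage network problems}
\label{secnet}

In~\cite[Section~8]{GKZ19} the \textsc{RTSt Shortest Path} problem under $\cUhp$ is shown to be hard to approximate within $\log^{1-\epsilon}n$, unless NP has quasi-polynomial algorithms. The reduction there exploits the rule that a purchased arc must be used. For that problem, stronger bounds can also be derived from labeled path and red-blue set cover problems~\cite{CDKM00,DS04}. Our method handles four problems with one small example, and it does not depend on the rule.

\begin{thm}\label{thmnet}
Consider the \textsc{RTSt} versions of the shortest path, assignment, minimum source-sink cut and minimum arborescence problems, with or without free disposal, and let $n$ be the number of arcs or edges. Each of them is NP-hard to approximate within $n^{1/(\log\log n)^{\kappa}}$ under $\cUhp$, and within $n^{\alpha}$ under $\cUsp$, for some $\alpha>0$. For paths and cuts this holds in series-parallel graphs.
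\end{thm}
\begin{proof}
For a prime $k$ we use a graph with $O(k)$ elements, among them $2k$ marked ones $a_1,b_1,\dots,a_k,b_k$, that has two properties. Every feasible solution contains both $a_j$ and $b_j$ for some $j$. For every $j$ there is a feasible solution $z^j$ whose only marked elements are $a_j$ and $b_j$. Both properties are preserved by free disposal. The graphs are as follows.
\begin{itemize}
\item Shortest path: $k$ internally disjoint paths from the source to the sink, the $j$th of which consists of the arcs $a_j$ and $b_j$.
\item Arborescence: the same graph, rooted at the source, with additional arcs from the sink to the $k$ middle vertices.
\item Cut: a path with $k$ arcs from the source to the sink, whose $j$th arc is replaced with two parallel arcs $a_j$ and $b_j$.
\item Assignment: the sides are $\{u,u_1,\dots,u_k\}$ and $\{v,v_1,\dots,v_k\}$, and the edges are $a_j=u_jv$, $b_j=uv_j$ and $u_jv_j$.
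\end{itemize}

Define a gadget $G$ with $M=2k$ and $B=1$. The first-stage cost is 1 for each $a_j$, $2k$ for each $b_j$, and 0 for the other elements. The vector $y^j$ selects only $b_j$, and $x^j=z^j-y^j$. Then $\lo(G)=2$, and $\cU_G$ consists of the vectors in $[0,2k]^n$ in which $b_1,\dots,b_k$ cost at most $k$ in total.

We claim that $\hi(G)\ge2\sqrt k$. A first-stage solution that contains some $b_j$ costs at least $2k$. Otherwise let $J$ be the set of indices $j$ for which it contains $a_j$. The adversary gives the cost $2k$ to every $a_j$, the cost $k/|J|$ to every $b_j$ with $j\in J$, and the cost 0 to the rest. The completed solution contains some pair $a_j,b_j$. If $j\notin J$, then it costs at least $2k$. If $j\in J$, then it costs at least $|J|+k/|J|\ge2\sqrt k$.

For $\epsilon=1/2$, conditions (Y) and (N) become $\OPT\le6r$ and $\OPT\ge r\sqrt k$. Apply Lemma~\ref{lemhp} with $k=\Theta(s^{1/(\log\log s)^{\kappa_0+3}})$, or Lemma~\ref{lemsp} with $k=\Theta(s)$. The resulting graph has $s^{O(1)}$ elements, so $\sqrt k/6$ exceeds the stated ratios for large $s$. The gadgets are constructed in polynomial time, and $\Inc$ is polynomially solvable on them. So the bounds apply both to estimating $\OPT$ and to finding a solution.
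\end{proof}

\section{The min-max problem}
\label{secminmax}

For single-stage problems the information gap has a purely combinatorial description. Identify solutions with subsets of $\{1,\dots,n\}$. A \emph{cut} of $\cX$ is a set of elements that meets every solution. Let $d(\cX)$ be the largest size of an inclusion-minimal cut.

\begin{thm}\label{thmminmax}
For $\cZ=\{(z,z):z\in\cX\}$ we have $\gamma(\cZ)=d(\cX)$. Let $\cP$ be polynomially solvable and closed under direct sums, and let $d\in\{1,2,\dots,\infty\}$ be the supremum of $d(\cX)$ over its instances. Under each of the three representations, \textsc{Min-Max}~$\cP$ has a polynomial $d$-approximation algorithm if $d$ is finite, and it is NP-hard to approximate within any constant smaller than $d$.
\end{thm}
\begin{proof}
Let $(\bar z,\bar z)$ be a minimizer in Observation~\ref{obslb}, and let $S=\{i:\bar z_i\ge1/d(\cX)\}$. Suppose that $S$ contains no solution. Then its complement contains a minimal cut $D$, and $\sum_{i\in D}\bar z_i<1$. This is impossible, because $\bar z\in\conv\,\cX$. So there is a solution $z\le d(\cX)\bar z$, and $\Eval(z)\le d(\cX)\LB$. To find one, we take the largest $\tau$ for which $\{i:\bar z_i\ge\tau\}$ contains a solution. This requires solving $\cP$ at most $n$ times with 0-1 costs.

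Conversely, let $D$ be a minimal cut of size $d(\cX)$. Put $C=0$ and let $\cU$ be the convex hull of the unit vectors of the elements of $D$. Then $\OPT\ge1$. By minimality, for each $i\in D$ some solution meets $D$ only in $i$. The average of these solutions shows that $\LB\le1/d(\cX)$. Hence $\gamma(\cZ)=d(\cX)$, and Theorem~\ref{thmmain}(a) completes the proof.
\end{proof}

In the min-max problem, $\cUvp$ is equivalent to a finite list of scenarios. So Theorem~\ref{thmminmax} also applies to the classical discrete model of~\cite{KY97}: the best constant ratio, if there is one, is always an integer. It is 2 for vertex cover in bipartite graphs, and $d$ for representatives selection with groups of at most $d$ items.

\section{Conclusions and open problems}

For problems that are closed under direct sums and have a polynomially solvable deterministic version, we have identified the best constant within which the robust optimum can be estimated under polyhedral uncertainty. It is the worst-case value of perfect information. Table~\ref{tabres} summarizes the results.

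\begin{table}[ht]
\centering\footnotesize
\caption{Results under $\cUhp$ for classes closed under direct sums. The positive results assume a polynomially solvable deterministic problem. The first four rows also hold under $\cUvp$ and $\cUsp$.}\label{tabres}
\begin{tabular}{l|ll}
Problem & Achievable ratio & NP-hard ratio\\ \hline
Any class $\cC$ & $\gamma_\cC$ (value only) & every constant $<\gamma_\cC$\\
Direct sums of listed blocks & $\gamma_\cC$ & every constant $<\gamma_\cC$\\
\textsc{RTSt} totally unimodular covering & $2$ & every constant $<2$\\
\textsc{Min-Max} $\cP$ & $d$ & every constant $<d$\\
\textsc{RTSt} path, assignment, cut, arborescence & $2n+1$ (value only) & $n^{1/(\log\log n)^{\kappa}}$
\end{tabular}
\end{table}

Several questions remain. We do not know whether a solution within the information gap can be found for every such class. By Theorem~\ref{thmsb}, it would be enough to solve~(\ref{eqsb}). It is also open whether the change of scale under $\cUhp$ can be made polynomial, as it is under $\cUsp$. By~(\ref{eqeta}), this would follow from the sliding scale conjecture (see~\cite{DHK15}). Finally, our reductions use general polytopes. They say nothing about ellipsoids or about sets with a fixed number of budget constraints, and it would be interesting to know for which restricted families of sets the information gap is still the threshold.

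\end{document}
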